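# Nearly Quadratic Smoothed Bounds for ICP under Translations, via Inputs That Cancel Their Own Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Iterative Closest Point (`ICP`) algorithm when it translates $m$ points toward $n$ points in $\mathbb R^d$. Both sets start in the unit ball and receive Gaussian noise of standard deviation $\sigma\le1$. Arthur and Vassilvitskii proved that $O(m^3n^8d\,(D/\sigma)^2)$ iterations suffice with constant probability, where $D$ is the diameter. We show that their noise exponent is optimal. For every $\epsilon>0$, small $\sigma$, and $m$ between $\operatorname{polylog}(1/\sigma)$ and $1/\sigma$, we construct an input with at most $m$ moving points on which `ICP` takes $(m/\sigma)^{2-\epsilon}$ iterations with high probability. Here $n$ and $d$ are polylogarithmic in $1/\sigma$. The input makes `ICP` measure the perturbation and then cancel it. We also bound the expected number of iterations by $O_\epsilon\big(d^5n^{2/d}(m/\sigma)^2(mnd/\sigma)^\epsilon\big)$. The exponents match when $m\le1/\sigma$, $n$ is polynomial in $1/\sigma$, and $d$ is superpolylogarithmic but subpolynomial in $1/\sigma$.

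## 1. Introduction

When smoothed analysis [10] gives a large polynomial bound, how much of that polynomial belongs to the algorithm? For local search, such bounds usually divide the range of a potential function by the smallest likely improvement. This looks wasteful, since it charges every step as if it were the least productive one.

For `ICP` there is a further reason to expect slack. Noise of size $\sigma$ changes the potential by about $\sigma$, while the known analysis allows each step to gain only about $\sigma^2$. To match that analysis, an adversary must plan steps much finer than the disturbance that will be applied to them. We show that this can be done.

### 1.1. The `ICP` algorithm

`ICP`, due to Besl and McKay [4], aligns a point set $\mathcal A$ with a point set $\mathcal B$ by alternately assigning nearest neighbors and moving $\mathcal A$. We consider the version that allows only translations, and write $m=|\mathcal A|$ and $n=|\mathcal B|$.

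Ezra, Sharir and Efrat [6] began the study of its worst case. Arthur and Vassilvitskii [2] proved an exponential worst-case lower bound and a smoothed upper bound. The latter says that, with probability at least $1-2p$, the algorithm takes
$$O\big(m^3n^8d\,(D/\sigma)^2p^{-2/d}\big)$$
iterations, where $D$ bounds the diameters of the perturbed sets. They asked for smaller exponents. We know of no published improvement, and of no published smoothed lower bound for `ICP`.

Below, a *$\sigma$-perturbation* adds an independent $N(0,\sigma^2I_d)$ vector to every point of both sets. Our main result is the following.

**Theorem 1.1 (Smoothed lower bound).** *For every $\epsilon>0$ there is a constant $c$ with the following property. Let $\sigma$ be sufficiently small, and let $m$ be an integer with $\log^c(1/\sigma)\le m\le1/\sigma$. There are sets $\mathcal A,\mathcal B$ in the unit ball of $\mathbb R^d$, with*
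$$|\mathcal A|\le m,\qquad|\mathcal B|=2d+1,\qquad d\le\log^c(1/\sigma),$$
*such that `ICP`, started from translation $0$ on their $\sigma$-perturbation, takes at least $(m/\sigma)^{2-\epsilon}$ iterations with probability at least $1-\sigma$. It also takes this long after every perturbation that moves each point by at most $\sigma$.*

Thus a smoothed bound of the form $m^a(nd)^{O(1)}\sigma^{-b}$ requires $b\ge2$ and $a+b\ge4$. Our second result shows that $a=b=2$ is nearly attainable, and that $n$ hardly matters once the dimension is large.

**Theorem 1.2 (Smoothed upper bound).** *Let $\epsilon>0$ and $\sigma\le1$, and let $\mathcal A,\mathcal B$ lie in the unit ball of $\mathbb R^d$. From any starting translation, the expected number of iterations on their $\sigma$-perturbation is*
$$O_\epsilon\!\left(d^5\,n^{2/d}\,(m/\sigma)^2\,(mnd/\sigma)^\epsilon\right).$$

**Corollary 1.3 (Smoothed `ICP` complexity).** *Fix $0<\alpha\le1$ and $\beta>0$. Let $\sigma\to0$ with $\log^{\omega(1)}(1/\sigma)\le d\le\sigma^{-o(1)}$. Over all starting translations and all inputs in the unit ball with $|\mathcal A|\le\sigma^{-\alpha}$ and $|\mathcal B|\le\sigma^{-\beta}$, the largest expected number of iterations after a $\sigma$-perturbation is $\sigma^{-2-2\alpha\pm o(1)}$.*

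### 1.2. Techniques and earlier work

The closest precedents concern the simplex method. Huiberts, Lee and Zhang [8] prove a smoothed lower bound using an input that survives all small perturbations. Bach and Huiberts [3] determine the optimal noise exponent, with a lower bound that uses exponentially many constraints.

For `ICP`, it is not enough to make one long execution robust. An execution that survives all perturbations of size $\sigma$ has only $O(m^2n/\sigma)$ iterations (Proposition 3.8). Our executions therefore depend on the noise. The input repeatedly locates its own perturbed bisectors by binary search, and then shifts the translation to compensate.

We borrow several ingredients. Separated regions, two-point switches and the idea of resetting a configuration come from the worst-case construction in [2]. Counters in symmetric threshold networks are classical [7], and Orponen [9] used a clock to make such networks execute programs. Our binary search is the successive-approximation method of analog-to-digital conversion. The upper bound treats several iterations together, as is done for `k-means` in [1, 2], and uses a rank argument in the spirit of Etscheid and Röglin [5].

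## 2. Preliminaries (`ICP`)

For a translation $x$ and an assignment $N:\mathcal A\to\mathcal B$, let $\phi(x,N)=\sum_a\|a+x-N(a)\|^2$. Iteration $t=0,1,\dots$ has two steps.

1. Let $N_t(a)$ be the point of $\mathcal B$ nearest to $a+x_t$, with ties broken by a fixed order.
2. Set $x_{t+1}=\frac1m\sum_a(N_t(a)-a)$.

The algorithm stops when $x_{t+1}=x_t$. Expanding the squares gives
$$\phi(x,N_t)=\phi(x_{t+1},N_t)+m\|x-x_{t+1}\|^2\quad\text{for all }x.\tag{1}$$
Hence iteration $t$ lowers $\phi$ by at least $m\|x_{t+1}-x_t\|^2$, and the translations are distinct until the algorithm stops.

We let unperturbed points coincide. The construction has enough slack to separate them if desired. We also use the standard bound $\Pr[\|g\|>\sqrt d+t]\le e^{-t^2/2}$ for $g\sim N(0,I_d)$.

## 3. A smoothed lower bound for `ICP`

We first build a slow network of threshold switches and then realize it with points. A *Repeater* multiplies the running time by $L$ and the geometric scale by roughly $\sqrt L$. This gives the quadratic relation we want, but large switches disturb small ones through the noise. Before the disturbance becomes harmful, we add a *Calibrator*, which measures and removes it. We can then add more Repeaters.

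### 3.1. Lower-bound preliminaries

**Parameters.** Fix an integer $k\ge8$, and let $R=1/\sigma$ be sufficiently large in terms of $k$. Put
$$\Lambda=\lceil\log_2R\rceil,\qquad Q=\Lambda^{5k},\qquad L=\Lambda^{2k},\qquad w=\Lambda^{k+2},$$
$$q=\lfloor\log_wR^{1/k}\rfloor,\qquad W=w^q,\qquad\rho=\frac1{WQ^{32}}.$$
Then $Q=R^{o(1)}$, $W=R^{1/k-o(1)}$ and $L^q=R^{2/(k+2)-o(1)}$.

**Networks.** A *network* consists of a set $V$ of switches, a symmetric matrix $G\in\mathbb R^{V\times V}$, biases $h_i$, and sizes $s_i$. Each switch is *fine* or *coarse*, and accordingly has *resolution* $\ell_i=\ell_{\rm F}$ or $\ell_i=\ell_{\rm C}$, where $\ell_{\rm F}\le\ell_{\rm C}$. We require $s_i\ge\ell_i$ and write $\rho_i=\rho\ell_i/s_i$. Let $\gamma_i=s_i$ for fine switches and $\gamma_i=\ell_{\rm C}$ for coarse ones.

A *perturbation* of the network is an *offset* vector $e$ together with a matrix $\tilde G$ satisfying $|\tilde G_{ij}-G_{ij}|\le\rho_i+\rho_j$. It stays fixed during a run. In state $y\in\mathbb R^V$, the *field* is
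$$F=h+e+\tilde Gy,$$
and the *nominal field* is $h+Gy$. All switches update simultaneously:

- If $F_i>\rho\ell_i$, then $y_i$ becomes $s_i$ (*on*).
- If $F_i<-\rho\ell_i$, then $y_i$ becomes $0$ (*off*).
- Otherwise an adversary chooses $y_i\in\{0\}\cup[\gamma_i,s_i]$.

A fine switch may also be *boosted*, with parameters $\bar s_i\ge2s_i$ and $\Theta_i>0$. It then follows the rule above when $F_i<(1-\rho)\Theta_i$. It takes the value $\bar s_i$ when $F_i>(1+\rho)\Theta_i$, and an arbitrary value in $[0,\bar s_i]$ in between. For unboosted switches put $\bar s_i=s_i$ and $\Theta_i=0$.

A fine switch will become one point of $\mathcal A$, and a coarse switch a group of points. Boosting adds points that make a very small switch visible to coarse ones.

We say the network has *magnitude* $S$ if $\|\bar s\|_2\le S$, $|h_i|\le S$ and $\Theta_i\le10QS$ for all $i$.

**Stages.** In the first stage we add only fine switches, and in the second only coarse ones. Let $\ell$ be the resolution of the current stage, and put $\omega_i=\min(1,\ell/s_i)$. All our networks satisfy the following two conditions, which are checked in Proposition 3.6 directly from the definitions of the widgets.

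- **(S1)** $|V|\le Q$, $G\succeq I$, and $G_{ii}\le5$. In particular, $|G_{ij}|\le5$. The magnitude is at most $R^2\ell$.
- **(S2)** Every switch has $\bar s_i\ge\ell$. Every boosted switch has $s_i\le\ell$ and $\bar s_i\le2\ell$.

Call an addition of switches *safe* if its new diagonal entries are at most $5$ and it lowers $\min(2,\lambda_{\min}(G))$ by at most $\Lambda^{-2}$.

**Lemma 3.1.** *Let $\nu(S)=\rho Q^2S$. In a network of magnitude $S$, every switch $i$ satisfies*
$$\sum_j|\tilde G_{ij}-G_{ij}|\,\bar s_j+\rho\ell_i+\rho\Theta_i<\nu(S)\,\omega_i.$$

*Proof.* We have $\rho_j\le\rho\omega_j$ and $\omega_j\bar s_j\le2\ell$ for all $j$, and also $\ell_i\le\ell\le\omega_iS$. Each term of the sum is therefore at most $3\rho\omega_iS$. If $\Theta_i\ne0$, then $\omega_i=1$. The left side is thus at most $14\rho QS\omega_i$. □

Consequently, if the nominal field of an unboosted switch has absolute value at least $|e_i|+\nu(S)\omega_i$, its sign determines the update. A negative nominal field of this size also turns off a boosted switch.

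**Machines.** A *machine* is a network of magnitude $S$ with the following extra data: a *top set* $C$ of unboosted switches, a *final switch* $f\in C$, *tolerances* $0<\tau_i\le S$, and a *time* $T$. All switches in $C$ have the same size $s_f\ge S/Q$, and all others are smaller. Write $y^*=s_f\mathbf 1_C$. We require the following for every perturbation with $|e_i|\le\tau_i$ for all $i$.

- **(M1)** Every run from state $0$ reaches $y^*$. It takes at least $T$ steps to do so, and $y_f=0$ until then.
- **(M2)** In states $0$ and $y^*$, we have $F_i<-\rho\ell_i$ for $i\notin C$ and $F_i\le7s_f$ for $i\in C$. In state $y^*$, we also have $F_i>\rho\ell_i$ for $i\in C$.

A machine is *good* if $\tau_i\ge\omega_iS/Q^{21}$ for all $i$. The *base machine* is one switch of size $\ell$, with $G=(4)$, $h=\ell/2$, $\tau=\ell/4$, $S=\ell$ and $T=1$. It is good.

### 3.2. Building blocks

#### 3.2.1 The Sequencer

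The Sequencer applies a prescribed list of extra biases to a network.

Suppose $\|\bar s\|_2\le X$, and let $f$ be an unboosted switch. Let $\beta^0,\dots,\beta^J\in\mathbb R^V$ have norm at most $X$. Some indices $j\ge2$ may be declared *waiting*, provided that $\beta^j=\beta^{j-1}+s_f\mathbf 1_{\{f\}}$.

Add switches $c_1,\dots,c_J$ of a common size $s\ge10\Lambda X$. Let $M$ have columns $M_j=(\beta^j-\beta^{j-1})/s$. Let $P$ be the $J\times J$ tridiagonal matrix with $4$ on the diagonal and $1$ beside it. The new matrix is
$$\begin{pmatrix}G&M\\M^{\mathsf T}&P+\Lambda^2M^{\mathsf T}M\end{pmatrix}.$$
Its quadratic form at $(v,z)$ is
$$v^{\mathsf T}(G-\Lambda^{-2}I)v+z^{\mathsf T}Pz+\|\Lambda^{-1}v+\Lambda Mz\|^2.$$
Since $P\succeq2I$ and $\Lambda\|M_j\|\le1/5$, the addition is safe.

Replace the old biases by $h+\beta^0$. Give $c_1$ bias $s/2$, and give every other non-waiting $c_j$ bias $-s/2$. A waiting $c_j$ receives bias
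$$-s-\Lambda^2\langle M_j,\beta^{j-1}-\beta^0\rangle-\frac{s_f^2}{2s}.$$
We are in *phase* $t$ when $c_1,\dots,c_t$ are on and the remaining $c_j$ are off.

**Lemma 3.2.** *Suppose the enlarged network has magnitude $S'$ with $\nu(S')\le s_f/4$, and each $c_j$ has offset at most $s_f^2/(4s)$ in absolute value. In phase $t$, with the old switches in any state $y$, the following hold.*

1. *The nominal field on the old switches is $h+\beta^t+Gy$.*
2. *If $t<J$ and $t+1$ is not waiting, the next phase is $t+1$. If $t+1$ is waiting, the next phase is $t+1$ when $y_f=s_f$, and $t$ when $y_f=0$.*
3. *The field of every $c_j$ is at most $7s$. In phase $J$ it exceeds $\rho\ell$.*

*Proof.* The first claim follows by telescoping. The nominal field of $c_j$ is
$$h_{c_j}+s\sum_{j'\le t}P_{jj'}+\Lambda^2\langle M_j,\beta^t-\beta^0\rangle+\langle M_j,y\rangle.$$
The last two terms have total absolute value at most $6\Lambda^2X^2/s\le s/16$. Similarly, a waiting bias is within $s/16$ of $-s$. The sum of the $P_{jj'}$ lies in $[4,6]$ if $j\le t$, equals $1$ if $j=t+1\ge2$, and is $0$ otherwise.

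It follows that all these nominal fields are at most $6s$. They are at least $s/4$ for $j\le t+1$ and at most $-s/4$ for $j>t+1$, with one exception. If $j=t+1$ is waiting, its nominal field is exactly $(s_f/s)(y_f-s_f/2)$.

In every case covered by the lemma, the nominal field therefore has the required sign and absolute value at least $s_f^2/(2s)$. Since $s_f\ge\ell$, we have $\nu(S')\omega_{c_j}\le s_f^2/(4s)$. Lemma 3.1 completes the proof. □

We always give the $c_j$ tolerance $s_f^2/(4s)$, which is at least $\omega_{c_j}s_f/4$.

#### 3.2.2 The Repeater

**Lemma 3.3.** *Consider a machine of magnitude $S$ and time $T$, and let $\nu=\nu(wS)$. Suppose $\nu\le s_f/4$ and $\tau_i>\nu\omega_i$ for all $i$. One safe addition of $3L+1$ switches gives a machine of magnitude $wS$ and time $LT$. Old switches have tolerance $\tau_i-\nu\omega_i$, and new switches have tolerance at least $\omega_is_f/4$.*

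*Proof.* Attach a Sequencer with $J=3L+1$, $X=8S$ and $s=80\Lambda S$. For $j\le3L$, let
$$\beta^j=\begin{cases}-8s_f\mathbf 1_C&\text{if }j\equiv0\pmod3,\\0&\text{if }j\equiv1\pmod3,\\s_f\mathbf 1_{\{f\}}&\text{if }j\equiv2\pmod3,\end{cases}$$
and let $\beta^J=\beta^{3L}$. The indices $j\equiv2$ are waiting. The new top set is the Sequencer, with final switch $c_J$. The new size vector has norm at most $3\sqrt L\,s\le wS$. All biases are at most $2s\le wS$ in absolute value, and $s\ge wS/Q$.

Within one phase, the perturbation of the entries joining old switches to the Sequencer acts as a constant extra offset. By Lemma 3.1 this is at most $\nu\omega_i$. Hence the old machine sees a perturbation within its tolerances, together with the extra bias $\beta^t$.

In a phase $t\equiv0$, property (M2) sends both $0$ and $y^*$ to $0$. The next phase therefore begins with the old machine in state $0$. Unless that phase is $J$, it lasts until the old machine has run to $y^*$. By (M2), the old machine stays in $y^*$ until the next phase divisible by $3$ resets it.

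Thus the old machine runs $L$ times, and it is in state $0$ when phase $J$ begins. This proves (M1). Property (M2) follows from Lemma 3.2 and the old (M2), because $\beta^0=\beta^J=-8s_f\mathbf 1_C$. □

#### 3.2.3 The Calibrator

The Calibrator finds the offset of each switch in a set $I$, one bit at a time. Since $G$ is symmetric, a switch that reads $i$ also reinforces $i$. We therefore use two switches for each bit: a *reader*, and a *corrector* that copies the reader and pushes $i$ the other way.

**Lemma 3.4.** *Consider a machine of magnitude $S$ and time $T$. Let $I\subseteq V$ be nonempty, and let $\nu=\nu(Q^6S)$. Suppose $\nu\le S/Q^2$ and $\tau_i\ge3\nu\omega_i$ for all $i$. Two safe additions give a machine of magnitude $Q^6S$ and time $T$, with at most $21\Lambda|V|$ switches. Readers and correctors have size $Q^3S$, and the new top set has size $Q^5S$ per switch. The tolerances are as follows.*

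| Switch | Tolerance |
|---|---|
| $i\in I$, or a corrector | $S$ |
| $i\in V\setminus I$ | $\tau_i-\nu\omega_i$ |
| a reader $p$ of $i\in I$ | $\min\big(\bar s_i/(8Q^3),\ \gamma_p\big)$ |
| a switch of the new top set | $s_f^2/(4Q^5S)$ |

*In particular, each new switch $j$ has tolerance at least $\omega_jS/Q^2$.*

*Proof.* The last sentence follows from the table, because $\bar s_i,\gamma_p,s_f\ge\ell$ and $s_f\ge S/Q$. It implies that $\nu\omega_j$ is at most the tolerance of a new switch $j$. So such a switch obeys any nominal field whose absolute value is at least twice its tolerance.

*The pairs.* Put $\hat s=Q^3S$ and $\Delta_b=2^{-b}S$. For each $i\in I$ and $0\le b<3\Lambda$, add a reader $p$ and a corrector $p'$, both with size $\hat s$ and bias $-2\hat s$. Their only nonzero matrix entries, up to symmetry, are
$$G_{pp}=G_{p'p'}=4,\qquad G_{pp'}=1,\qquad G_{ip}=\frac S{\hat s},\qquad G_{ip'}=-\frac{S+\Delta_b}{\hat s}.$$
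Each pair's block has least eigenvalue $3$, and the block joining the pairs to $V$ has norm at most $2Q^{-2}$. The addition is therefore safe. When both members of a pair are on, they contribute $-\Delta_b$ to the nominal field of $i$.

*The schedule.* The *default* extra bias is $-\hat s$ on $V$ and $0$ on the pairs. An old switch with default bias has nominal field at most $7QS-\hat s$, so it turns off. A pair member with default bias stays on if it is on, and stays off if it is off, with nominal field at least $\hat s/2$ in absolute value. Both statements hold whatever the other old switches and pair members do.

Attach a Sequencer whose phase $0$ is the default. For each $i\in I$, and for $b=0,\dots,3\Lambda-1$ in order, it has four phases. Each differs from the default in the one coordinate shown.

| Phase | Extra bias |
|---|---|
| test | $\beta_i=\Theta_i-h_i+\frac12\sum_{b'<b}\Delta_{b'}$ |
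| read | $\beta_p=2\hat s-\frac34\bar s_i/Q^3$ |
| settle | $\beta_p=2\hat s-2\gamma_p$ |
| copy | $\beta_{p'}=\frac32\hat s$ |

Next comes a *run* phase, with extra bias $\frac12\sum_{b<3\Lambda}\Delta_b$ on $I$ and $0$ elsewhere. The index after it is waiting. Finally there are two *clearing* phases, with extra bias $-\hat s$ on $V$ and $-5\hat s$ on the pairs.

We may take $X=5\sqrt Q\,\hat s$ and $s=Q^5S$. The result has magnitude $Q^6S$, and Lemma 3.2 applies because $\nu\le S/Q^2\le s_f/4$. The Sequencer is the new top set, and its last switch is final.

*One bit.* Suppose a test phase begins with all old switches off, each earlier pair fully on or fully off, and all other pairs off. This is true of the first test. Let $z_{b'}\in\{0,1\}$ record the state of pair $(i,b')$, and define the residual offset
$$r_b=e_i+\sum_{b'<b}\big(\tfrac12-z_{b'}\big)\Delta_{b'}.$$
In the test phase, the nominal field of $i$ plus $e_i$ equals $\Theta_i+r_b$. By Lemma 3.1, the next value of $y_i$ is $\bar s_i$ if $r_b\ge\nu\omega_i$. It is at most $\bar s_i/2$ if $r_b\le-\nu\omega_i$.

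In the read phase, $i$ is turned off again, and $p$ has nominal field $(y_i-\frac34\bar s_i)/Q^3$. So $p$ turns on in the first case and stays off in the second. If neither case holds, we know only that $y_p\in\{0\}\cup[\gamma_p,\hat s]$.

In the settle phase, $p$ has nominal field $4y_p-2\gamma_p$. It stays off if $y_p=0$, and otherwise becomes fully on. In the copy phase, $p'$ has nominal field $y_p-\hat s/2$, so it takes the value of $p$. Our hypothesis therefore holds again at the start of the next phase.

*All bits.* We have shown that $z_b=1$ if $r_b\ge\nu\omega_i$, and $z_b=0$ if $r_b\le-\nu\omega_i$. Since $|r_0|\le S=\Delta_0$, induction gives
$$|r_b|\le\Delta_b+\nu\omega_i.$$
By (S1), $\Delta_{3\Lambda}\le S/R^3\le\rho\ell\le\nu\omega_i$. Hence $|r_{3\Lambda}|\le2\nu\omega_i$.

*The run.* The run phase begins with the old machine in state $0$, and no new switch changes during this phase. The old machine thus sees a constant offset. It equals $r_{3\Lambda}$ for $i\in I$ and $e_i$ for $i\notin I$, up to an error of $\nu\omega_i$ from Lemma 3.1. In both cases it is at most $\tau_i$ in absolute value.

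By (M1), the run phase ends after at least $T$ steps. The first clearing phase then turns off all old switches and all pairs, as the last Sequencer switch turns on. This proves (M1) for the new machine. Property (M2) follows from Lemma 3.2 and the default and clearing biases. □

### 3.3. A slow network

A *round* consists of $q$ Repeaters followed by a Calibrator with $I=V$.

**Lemma 3.5.** *A round turns a good machine of magnitude $S$ and time $T$ into a good machine of magnitude $WQ^6S$ and time $L^qT$.*

*Proof.* Every value of $\nu$ used in the round is at most $\nu(WQ^6S)=S/Q^{24}$. Each original switch, and each switch added by a Repeater, starts with tolerance at least $\omega_iS/Q^{21}$. It loses at most $q\omega_iS/Q^{24}$ before the Calibrator is added. The hypotheses of Lemmas 3.3 and 3.4 therefore hold throughout. Afterwards every tolerance is at least $\omega_iWS/Q^2$, so the machine is good. □

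**Proposition 3.6.** *For each integer $0\le k_1<k$ there is a good machine in the coarse stage that satisfies (S1) and (S2) and has*
$$T=L^{q(k_1+k-2)},\qquad S/\ell_{\rm C}=R^{1-2/k+o(1)},\qquad\ell_{\rm C}/\ell_{\rm F}=R^{k_1/k+o(1)}.$$

*Proof.* If $k_1=0$, put $\ell_{\rm F}=\ell_{\rm C}$ and apply $k-2$ rounds to a coarse base machine. Otherwise, first apply $k_1$ rounds to a fine base machine. Passing to the coarse stage will raise every $\omega_i$ to $1$, so we must make all tolerances large before doing so.

Suppose the last Calibrator was applied to a machine of magnitude $S_0$. Apart from its readers, all switches now have tolerance at least $S_0/(4Q^7)$. Apply one more Calibrator, taking $I$ to be the set of those readers. Here $\nu=\nu(Q^{12}S_0)\le S_0/Q^{18}$, while all tolerances are at least $\omega_iS_0/Q^2$. So Lemma 3.4 applies.

The new readers are fine, and they read switches of size $Q^3S_0$. Their tolerance is therefore $S_0/8$. The table in Lemma 3.4 now shows that every tolerance is at least $S_0/Q^9=S_1/Q^{21}$, where $S_1=Q^{12}S_0$ is the new magnitude.

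Set $\ell_{\rm C}=s_f=S_1/Q$. Boost every switch outside the top set, with
$$\bar s_i=\lceil\ell_{\rm C}/s_i\rceil\,s_i,\qquad\Theta_i=10QS_1.$$
As long as $y_j\le s_j$ for all $j$, every field is at most $2S_1+6QS_1<(1-\rho)\Theta_i$. Hence (M1) and (M2) are unaffected. Also, $\|\bar s\|_2\le2\sqrt Q\,\ell_{\rm C}\le S_1$. We now have a good machine for the coarse stage, and we apply $k-2$ rounds to it. The stated estimates follow from Lemma 3.5.

It remains to check the standing conditions. Condition (S2) holds by the choice of the boosts, and because each new switch is larger than all older ones. There are at most $2k$ Calibrators and $2kq$ Repeaters, with $q\le\Lambda$. The number of switches is therefore at most $(21\Lambda)^{2k}(1+8kL\Lambda)\le Q$. There are at most $\Lambda^2$ additions, all safe, so $G\succeq I$ and $G_{ii}\le5$. Finally, every magnitude is at most $R^{2-3/k+o(1)}\ell_{\rm F}$. □

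### 3.4. Putting it together

Scale the machine of Proposition 3.6 so that $\ell_{\rm C}=100/\rho$.

**Proposition 3.7.** *Let $m\ge8Q\ell_{\rm C}/\ell_{\rm F}$ and $d\ge|V|$. There are $\mathcal A,\mathcal B\subset\mathbb R^d$ with $|\mathcal A|=m$, $|\mathcal B|=2|V|+1$ and*
$$\operatorname{diam}(\mathcal A\cup\mathcal B)=O(Qm\ell_{\rm C}+Q^2S)$$
*such that, after each point is moved arbitrarily by at most $1$, `ICP` takes at least $T$ iterations from translation $0$.*

*Proof.* Choose vectors $u_i\in\mathbb R^d$ with Gram matrix $G$. Then $1\le\|u_i\|\le\sqrt5$. Put
$$\lambda=\max(2\ell_{\rm C},\,8QS/m),\qquad\mu_i=\lceil s_i/\lambda\rceil,\qquad g_i=s_i/\mu_i.$$
Fine switches have $\mu_i=1$, and every switch has $\gamma_i\le g_i\le\lambda$.

*The points.* Switch $i$ gets a region with center $o_i$. It contains the two points $b_i^\pm=o_i\pm\frac12mg_iu_i$ of $\mathcal B$. Its points of $\mathcal A$ have the form $o_i+\theta u_i/\|u_i\|^2$. There are $\mu_i$ *main* points with $\theta=h_i$. If $i$ is boosted, there are also $\bar s_i/s_i-1$ points with $\theta=h_i-\Theta_i$.

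This uses at most $Q+QS/\lambda+Q\ell_{\rm C}/\ell_{\rm F}\le m/2$ points of $\mathcal A$. Put the rest at one location in a further region, which contains a single point of $\mathcal B$. Choose this location so that the translation computed by `ICP` is $0$ when, in every region $i$, all points are assigned to $b_i^-$.

Choose a starting translation $x_0$ with $\langle x_0,u_i\rangle=-2S$ for all $i$. Since $G\succeq I$, we can take $\|x_0\|\le2S\sqrt Q$.

For some $Z=O(m\lambda)$, we have $\|x_0\|\le Z$, and every moved point is within $Z$ of its center. Place the centers on a line, $10Z$ apart. By induction, all translations have norm at most $2Z$ and no assignment leaves its region. The diameter is $O(Qm\lambda)$, as claimed.

*The simulation.* Mark moved points with tildes. Let $\tilde o_i$ be the midpoint of $\tilde b_i^-$ and $\tilde b_i^+$, and let $\tilde u_i=(\tilde b_i^+-\tilde b_i^-)/(mg_i)$. Then
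$$\|\tilde u_i-u_i\|\le\frac{2\mu_i}{ms_i}\le\frac{\rho_i}{50}.$$
For coarse switches this uses $\mu_i\le m$ and $\rho\ell_{\rm C}=100$. For fine switches it uses $\mu_i=1$ and $\rho\ell_{\rm F}\ge100/m$. The Gram matrix $\tilde G$ of the $\tilde u_i$ thus satisfies $|\tilde G_{ij}-G_{ij}|\le\rho_i+\rho_j$.

Given an assignment, let $y_i$ be $g_i$ times the number of points assigned to $\tilde b_i^+$. The next translation is $x=\xi+\sum_iy_i\tilde u_i$, where $\xi$ is fixed and $\|\xi\|\le2$. A point $a$ of region $i$ with parameter $\theta$ then chooses between $\tilde b_i^+$ and $\tilde b_i^-$ according to the sign of
$$\langle\tilde a+x-\tilde o_i,\tilde u_i\rangle=\chi_i\theta+\zeta_a+(\tilde Gy)_i.\tag{2}$$
Here $\chi_i=\langle u_i,\tilde u_i\rangle/\|u_i\|^2$ is within $\rho_i/50$ of $1$. The number $\zeta_a$ does not depend on $y$, and $|\zeta_a|\le4\|\tilde u_i\|\le12$.

For coarse $i$, put $e_i=(\chi_i-1)h_i$. Then (2) is within $12<\rho\ell_{\rm C}$ of $F_i$.

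For fine $i$ with main point $a$, put $e_i=(\chi_i-1)h_i+\zeta_a$. Then (2) equals $F_i$ for the main point. For the other points of a boosted switch, it is within $24+\rho\Theta_i/50<\rho\Theta_i$ of $F_i-\Theta_i$.

So `ICP` follows the update rule of the network. Since $\rho S\ge100$ and fine switches have $\omega_i=1$, we also have $|e_i|\le2\rho\omega_iS\le\tau_i$.

At $x=x_0$, the left side of (2) is at most $-S/2$, so the first assignment gives $y=0$. By (M1), `ICP` cannot stop before reaching $y^*$, which takes at least $T$ iterations. Replacing $\mathcal A$ by $\mathcal A+x_0$ makes the starting translation $0$. □

*Proof of Theorem 1.1.* Take $c=5k+1$, and set
$$m'=\min\big(m,\lfloor R^{1-2/k}\rfloor\big),\qquad k_1=\max\big(0,\lfloor k\log_Rm'\rfloor-1\big).$$
If $k_1=0$, then $m'\ge8Q$. Otherwise $\ell_{\rm C}/\ell_{\rm F}\le m'R^{-1/k+o(1)}$. In both cases Proposition 3.7 applies with $m'$ points and $d=|V|\le Q$.

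Since $k_1+k-2\ge k\log_R(mR)-7$, we obtain
$$T\ge(mR)^{2(k-7)/(k+2)-o(1)}.$$
This exceeds $(mR)^{2-\epsilon}$ when $k$ is large enough in terms of $\epsilon$.

Because $\ell_{\rm C}=R^{1/k+o(1)}$, the diameter is at most $R^{1-1/k+o(1)}$. After scaling into the unit ball, the input therefore withstands all displacements of length at most $\sigma R^{1/(2k)}$. By the Gaussian tail bound and a union bound, a $\sigma$-perturbation stays within this limit with probability at least $1-\sigma$. □

The same proof works in any dimension between $Q$ and $R^{o(1)}$.

### 3.5. Why the execution must depend on the noise

**Proposition 3.8.** *Let $\mathcal A,\mathcal B$ lie in the unit ball, let $\sigma\le1$, and fix $x_0$. Suppose the sequence of assignments is the same for all perturbations that move each point by at most $\sigma$. Then it has length $O(m^2n/\sigma)$.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Suppose iteration $t\ge1$ reassigns $a$ from $b$ to $b'$, and let $r=\|a+x_t-b\|\le4$.

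Move $b'$ directly away from $a+x_t$ by $\sigma$. This changes $x_t$ by a vector $v$ with $\|v\|\le\sigma$. Moving $a$ by $-v$, and every other point of $\mathcal A$ by $v/(m-1)$, restores $a+x_t$. Since $b'$ must still be chosen, the unperturbed points satisfy $\|a+x_t-b'\|+\sigma\le r$. Hence $r\ge\sigma$, and the reassignment lowers $\phi$ by at least $\sigma r$.

Choose one reassignment in each such iteration, and classify it by $(a,b,j)$, where $2^j\sigma\le r<2^{j+1}\sigma$. If $t<t'$ are the first and last iterations of a class, then $\|x_t-x_{t'}\|\le2^{j+2}\sigma$. By (1),
$$\phi(x_t,N_t)\le\phi(x_t,N_{t'-1})\le\phi(x_{t'},N_{t'-1})+m\,4^{j+2}\sigma^2.$$
Each member of the class between $t$ and $t'$ lowers $\phi$ by at least $2^j\sigma^2$. So the class has at most $2+16m2^j$ members. Summing over $a$, $b$ and $2^j\le4/\sigma$ gives the bound. □

## 4. A smoothed upper bound for `ICP`

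We show that the translation cannot stay in a very small ball for more than a constant number of iterations. Inside such a ball only $O(d)$ points take part in reassignments, and few combinations of these points can produce a small step.

Rescale so that the noise has unit variance and the unperturbed points have norm at most $R=1/\sigma$. The other notation of Section 3 is no longer in force.

### 4.1. Few points are contested

Fix a translation $x$ and a *slack* $\theta>0$. Call $b\in\mathcal B$ a *candidate* of $a$ if its distance from $a+x$ is within $\theta$ of the minimum over $\mathcal B$. Call $b$ *contested* if it is one of at least two candidates of some $a$.

**Lemma 4.1.** *Let $b$ be Gaussian with covariance $I_d$, let $y$ be fixed, and let $H=3dn^{1/d}$. If $H\theta\le1$, then for all $r\ge0$,*
$$\Pr\big[\,\big|\|b-y\|-r\big|\le\theta\,\big]\le3H\theta\,\Big(\Pr\big[\|b-y\|<r\big]+\frac1n\Big).$$

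*Proof.* Let $\varphi$ be the density of $b$, and let $g=b-\mathbb Eb$. For $r>0$, put
$$F(r)=\Pr[\|b-y\|\le r]=r^d\int_{\|u\|\le1}\varphi(y+ru)\,du,$$
and put $F(r)=0$ for $r\le0$. Differentiating gives
$$F'(r)\le\frac drF(r)+\mathbb E\big[\|g\|\,\mathbf 1_{\|b-y\|\le r}\big].$$
Since $F(r)\le r^d$, the first term is at most $dF^{1-1/d}$. Since $\mathbb E\|g\|^{2d}=d(d+2)\cdots(3d-2)\le(3d)^d$, Hölder's inequality bounds the second by $\sqrt{3d}\,F^{1-1/d}$. Therefore
$$F'\le3dF^{1-1/d}\le H(F+1/n).$$
It follows that $F(r+\theta)-F(r-\theta)\le(e^{H\theta}-e^{-H\theta})(F(r)+1/n)$, which proves the lemma. □

**Proposition 4.2.** *For fixed $\mathcal A$ and $x$, the probability that at least $2K$ points are contested is at most $(50\,dn^{1/d}m\theta)^K$.*

*Proof.* We may assume $H\theta\le1$. Join two contested points if they are candidates of a common $a$. This graph has no isolated vertices. If it has at least $2K$ vertices, then two-coloring a spanning forest gives a set $J$ of $K$ points, each with a neighbor outside $J$.

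Let $r_a$ be the distance from $a+x$ to $\mathcal B\setminus J$. Every $b\in J$ then satisfies $\big|\|a+x-b\|-r_a\big|\le\theta$ for some $a$.

Fix the index set $J$ and condition on the points outside it. By independence and Lemma 4.1, this event has probability at most
$$(3H\theta)^K\;\mathbb E\prod_{b\in J}\sum_a\Big(\mathbf 1_{\|a+x-b\|<r_a}+\frac1n\Big).$$
If $\|a+x-b\|<r_a$, then $b$ is among the $K$ points nearest to $a+x$. So the inner sum is at most
$$X_b=\frac mn+\#\{a: b\text{ is among the }K\text{ points nearest to }a+x\}.$$
The numbers $X_b$ do not depend on $J$, and they sum to $m(K+1)$. Summing over $J$ therefore bounds the probability by
$$(3H\theta)^K\,\frac{(m(K+1))^K}{K!}\le(6emH\theta)^K.\qquad\square$$

### 4.2. Few consecutive steps are short

Fix an integer $j\ge3$. Let $C_0$ be sufficiently large in terms of $j$, and let $U\ge U_0=C_0mndR$. Define
$$\delta=U^{-1/j},\qquad\eta=\frac{\delta}{256j^2d^2n^{1/d}m},\qquad R_1=R+\sqrt d+\sqrt{8\ln U},$$
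$$K_1=8jd,\qquad K_2=j(8d+2K_1),\qquad r=2j(16j+3).$$
Let $\mathcal X$ be an $\eta$-net of the ball of radius $2R_1$. Since $R_1\le U$ and $1/\eta\le U^3$, we can take $|\mathcal X|\le U^{5d}$. Call $z\in\mathbb Z^{\mathcal B}$ *short* if $\|\sum_bz_bb\|\le\delta$.

**Proposition 4.3.** *With probability at least $1-5U^{-3}$, all of the following hold.*

1. *Every point has norm at most $R_1$.*
2. *For each $x\in\mathcal X$, fewer than $2K_1$ points are contested with slack $4\eta$.*
3. *For each $x\in\mathcal X$ and each $B_0\subseteq\mathcal B$ with $|B_0|\le2K_1$, fewer than $K_2$ of the points $a+x$ are within $2\eta$ of a bisector of two points of $B_0$.*
4. *Every nonzero short vector has $\|z\|_1>d/(6j)$.*
5. *For each such $B_0$, the short vectors supported on $B_0$ with $\|z\|_1\le2K_2$ span a space of dimension less than $r$.*

*Proof.* We show that each statement fails with probability at most $U^{-3}$. For the first, use the Gaussian tail bound. For the second, Proposition 4.2 gives the bound $U^{5d}\delta^{K_1}=U^{-3d}$.

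For the third, fix $\mathcal B$, $B_0$ and $x$. Each $a+x$ independently lies near one of the bisectors with probability at most $4K_1^2\eta\le\delta/m$. A union bound gives $U^{5d}n^{2K_1}\delta^{K_2}\le U^{-3d}$.

For the last two, consider $t$ linearly independent integer vectors. Their Gram determinant is at least $1$, so the corresponding sums $\sum_bz_bb$ have joint density at most $(2\pi)^{-dt/2}$. Hence all $t$ vectors are short with probability at most $\delta^{dt}$.

The fourth statement is automatic if $d<6j$. Otherwise it fails with probability at most $(2n+1)^{d/(6j)}\delta^d\le U^{-5d/(6j)}\le U^{-5}$.

In the fifth, each $B_0$ supports at most $2^{4K_1+2K_2}\le U^{d/(2j)}$ integer vectors with $\|z\|_1\le2K_2$, by the choice of $C_0$. The failure probability is at most $n^{2K_1}\big(U^{d/(2j)}\delta^d\big)^r\le U^{-3d}$. □

**Proposition 4.4.** *There is a constant $t_0$, depending only on $j$, with the following property. Suppose the five statements above hold, $t\ge1$, and $x_t,\dots,x_{t+t_0}$ are distinct. Then one of these translations is more than $\eta$ away from $x_t$.*

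*Proof.* Suppose not. Since $\|x_t\|\le2R_1$, all these translations are within $2\eta$ of some $x\in\mathcal X$. Let $B_0$ be the set of points contested at $x$ with slack $4\eta$, so that $|B_0|<2K_1$.

Consider the assignments $N_u$ for $t\le u<t+t_0$. Every $N_u(a)$ is a candidate of $a$ at $x$. If $N_u(a)$ varies with $u$, then all its values lie in $B_0$, and $a+x$ is within $2\eta$ of the bisector of two of them. So fewer than $K_2$ points of $\mathcal A$ change neighbors.

Define $z^u_b=|N_u^{-1}(b)|-|N_t^{-1}(b)|$. Then $z^u$ is supported on $B_0$, satisfies $\|z^u\|_1\le2K_2$, and
$$\sum_bz^u_b\,b=m(x_{u+1}-x_{t+1}).$$
The vectors $z^u$ are therefore distinct. Since $2m\eta\le\delta$, they and their differences are short. Hence they lie in a subspace of dimension less than $r$, at pairwise $\ell_1$-distance greater than $d/(6j)$.

Comparing volumes of $\ell_1$-balls in this subspace gives $t_0\le(1+24jK_2/d)^r$. The right side depends only on $j$, so a larger choice of $t_0$ gives a contradiction. □

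### 4.3. `ICP` smoothed complexity

*Proof of Theorem 1.2.* Assume the conclusions of Proposition 4.3. After the first iteration, $\phi(x_1,N_0)\le\phi(0,N_0)\le4mR_1^2$. By Proposition 4.4, every later block of $t_0$ iterations before termination contains a step of length at least $\eta/t_0$. That step lowers $\phi$ by at least $m\eta^2/t_0^2$. The number of iterations is therefore
$$O_j(R_1^2/\eta^2)=O_j\big(d^5n^{2/d}m^2R^2\,U^{3/j}\big).$$
This holds with probability at least $1-5U^{-3}$ for every $U\ge U_0$. Summing over $U=2^iU_0$ gives the same bound on the expectation, with $U_0$ in place of $U$. Now take $j\ge3/\epsilon$. □

*Proof of Corollary 1.3.* Under the hypotheses, $d^5n^{2/d}=\sigma^{-o(1)}$, so Theorem 1.2 gives the upper bound. For each fixed $k$, the dimension eventually lies between $Q$ and $R^{o(1)}$. The proof of Theorem 1.1 with $m=\lfloor\sigma^{-\alpha}\rfloor$ then gives the lower bound. □

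## 5. Discussion and open problems

Our lower bound stops growing when $m$ reaches $1/\sigma$. Beyond that point, one reassignment moves the translation by less than the noise in a single point. A partly activated group of points then need not settle, as the Calibrator requires. We do not know whether `ICP` can take $m^{2-o(1)}$ iterations when $1/\sigma$, $n$ and $d$ are all $m^{o(1)}$.

The construction also uses one dimension for each switch. For polylogarithmic $m$ and $n$, some growth in dimension is necessary, because there are only $(mn)^{O(d)}$ nearest-neighbor assignments [6]. The smoothed complexity in dimensions two and three remains open. We have not tried to optimize the factor $d^5$ in Theorem 1.2.

Finally, our input fixes the starting translation. It would be interesting to know whether a comparable lower bound holds from a random start.

## References

[1] D. Arthur, B. Manthey and H. Röglin. Smoothed analysis of the k-means method. *J. ACM* 58(5), 2011.

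[2] D. Arthur and S. Vassilvitskii. Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method. *FOCS*, 2006. Journal version: *SIAM J. Comput.* 39(2), 2009.

[3] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197, 2025.

[4] P. J. Besl and N. D. McKay. A method for registration of 3-D shapes. *IEEE Trans. Pattern Anal. Mach. Intell.* 14(2):239–256, 1992.

[5] M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Trans. Algorithms* 13(2), 2017.

[6] E. Ezra, M. Sharir and A. Efrat. On the ICP algorithm. *Symposium on Computational Geometry*, 2006.

[7] E. Goles and S. Martínez. Exponential transient classes of symmetric neural networks for synchronous and sequential updating. *Complex Systems* 3:589–597, 1989.

[8] S. Huiberts, Y. T. Lee and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. *STOC*, 2023. arXiv:2211.11860.

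[9] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation* 8(2):403–415, 1996.

[10] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51(3):385–463, 2004.
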